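\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Large-Population Limit of Symmetric Equilibrium Payoffs\\
in Average-Reward Games:\\
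Mean-Field Equilibria and the Cost of Collective Punishment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $N$-player games that underlie average-reward mean-field games with finite state and action spaces, Lipschitz population-dependent dynamics and rewards, and entropy regularization at any temperature, including zero. The kernel satisfies a minorization condition with full support. In each round a fraction of the agents moves, and this fraction converges to some $\theta\in[0,1]$. We consider symmetric equilibria in which actions depend on the agent's own state and on the anonymous public history. The criterion is either the average reward, with a bounded bias function for each $N$, or a discounted reward with vanishing discount rate. Without contraction or monotonicity, we show that all limits of equilibrium payoffs lie in an interval whose endpoints are values of mean-field planning problems with an explicit enforcement cost. If $\theta=0$, or if patience is subexponential in $N$, every limit is the payoff of a stationary mean-field equilibrium with public randomization. If $\theta>0$, the interval is the exact limit of the payoff set under the average-reward criterion, provided that actions are statistically identifiable and the kernel's Lipschitz constant in the population is below the minorization mass. We give explicit conditions under which the interval is a single point. An example shows that, when all agents move at once, contraction of the mean-field operator is not such a condition.

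\smallskip\noindent\textbf{MSC2020 subject classification:} 91A16, 91A15, 91A20, 90C40
\end{abstract}

\section{Introduction}

A mean-field game (MFG) replaces a game among many agents by one in which each agent takes the population as given \cite{LL}. Under the average-reward criterion this step needs justification. One agent barely changes the population, but the others have unlimited time to react, and a punishment can matter even if it is extremely unlikely.

Akba\c{s}, Sald\i, Anahtarci and Kariksiz \cite{ASAK} analyze entropy-regularized average-reward MFGs with population-dependent dynamics. Under a minorization condition, weak dependence of the kernel on the population and a high temperature, they prove that the stationary equilibrium distribution is unique and can be learned from a simulator. They leave the finite-population game aside. We ask which payoffs $N$ agents can sustain in that game, and when the mean-field equilibrium is the only answer as $N\to\infty$.

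The answer depends on a feature that the stationary MFG does not record: the fraction $\theta$ of agents who move between two public observations. In a symmetric equilibrium the population can discipline its members only by punishing itself. We show that this amounts to a tax on individual transitions whose revenue is destroyed, at a cost of order $1/\theta$ per unit of revenue. Under the conditions stated in Section~\ref{sec:contrib}, the best limiting payoff is that of a planner who is restricted to such taxes. At $\theta=0$ taxes are unaffordable, and only mean-field payoffs remain.

\subsection{Background and related work}

\paragraph{From mean-field equilibria to finite populations.}
Many results show that a mean-field equilibrium yields an approximate equilibrium of the $N$-player game. See \cite{SBR} for discounted games and \cite{CZ} for finite-state ergodic games. Yang \cite{Yang} proves a finite-population approximation bound that does not depend on how many agents act per step. Yardim, Goldman and He \cite{YGH} show that the approximation can fail for expansive population dynamics.

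\paragraph{The convergence problem.}
We study the opposite direction, namely the limits of $N$-player equilibria. On a finite horizon it is well understood, through the master equation under monotonicity \cite{CDLL} and through Lacker's weak equilibria in general \cite{Lacker}. For the ergodic criterion, Cardaliaguet and Rainer \cite{CR} obtain a continuum of limiting payoffs from strategies that test each player's trajectory. A related failure for discrete games is discussed in \cite{DGG}. Both \cite{CR} and \cite{CZ} single out ergodic convergence as an open problem already for Markov strategies. Recent work on ergodic differential games uses displacement monotonicity \cite{CZi,Erg}.

\paragraph{Anti-folk theorems.}
In repeated games with noisy aggregate information and a fixed discount factor, cooperation disappears as the population grows \cite{Green,Sab,FLP,AS}. Sugaya and Wolitzky \cite{SW} let patience and population size grow together in repeated games. They show that collective incentives require patience that is roughly exponential in the number of players. The subexponential case of Theorem~\ref{thm:outer}(b) is a counterpart of their finding for games with individual states.

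\paragraph{Tools from repeated games.}
Several of our ideas come from this literature. The analysis of symmetric equilibria through their extreme payoffs is due to \cite{APS}. Our enforcement cost generalizes the likelihood-ratio loss of Abreu, Milgrom and Pearce \cite{AMP}. Attaching a large penalty to a very unlikely outcome goes back to Mirrlees \cite{Mir}. Sannikov and Skrzypacz \cite{SS} showed that frequent actions can make such value destruction prohibitively expensive. For a fixed number of players, the patient limit of public equilibrium payoffs is characterized in \cite{FL} for repeated games and in \cite{HSTV} for stochastic games.

\subsection{The gap addressed by this paper}

The programs in \cite{HSTV} are posed on the joint state space of all players, and they do not identify a large-population limit. The classical anti-folk theorems fix the discount factor, and the analysis in \cite{SW} has no individual states. To our knowledge, the limiting set of equilibrium payoffs has not been determined for average-reward games of the kind studied in \cite{ASAK}. The main obstacle is that the bias function of an $N$-player equilibrium can be exponentially large, so the usual compactness arguments do not apply. We separate it into a part common to all agents and a uniformly bounded remainder. A maximum principle then controls the common part without any bound on its size.

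\subsection{Main results and contributions}\label{sec:contrib}

We assume throughout that the data are Lipschitz in the population and that the minorizing measure has full support (Assumption~\ref{ass:main}). All results concern the payoffs of symmetric public equilibria (Definition~\ref{def:eq}), under a vanishing discount rate or under the average-reward criterion with bounded bias.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{Bounds at every temperature.} Every limit of equilibrium payoffs lies in the interval $[W^-(\theta),W^+(\theta)]$ defined in \eqref{eq:W} (Theorem~\ref{thm:outer}(a)). No smallness, monotonicity or stability condition is needed.

\item \emph{An anti-folk theorem that is uniform in patience.} If $\theta=0$, every limit is the payoff of a stationary mean-field equilibrium with public randomization, however patient the agents are. The same holds for every $\theta$ if the discount rate is $e^{-o(N)}$ (Theorem~\ref{thm:outer}(b)).

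\item \emph{The exact limit.} Let $\theta>0$, which includes simultaneous moves. Suppose that actions are identifiable and that the kernel's Lipschitz constant in the population is below the minorization mass. Then the set of average-reward equilibrium payoffs converges to $[W^-(\theta),W^+(\theta)]$. The same holds for small enough discount rates (Theorem~\ref{thm:exact}).

\item \emph{When the mean-field payoff is the limit.} Under the hypotheses of \cite{ASAK}, the interval reduces to the mean-field payoff if $\theta$ is below, or the temperature is above, an explicit threshold (Theorem~\ref{thm:point}). This covers their routing example for every $\theta$. Their hypotheses alone do not suffice when $\theta=1$ (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:game} defines the finite game, and Section~\ref{sec:flows} defines the limiting problem. Section~\ref{sec:outer} bounds the equilibrium payoffs, and Section~\ref{sec:inner} constructs equilibria that attain the bounds. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} concludes. The lemmas of Sections~\ref{sec:game} and~\ref{sec:flows} are proved in Appendices~\ref{app:A} and~\ref{app:B}.

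\paragraph{Notation.}
We write $\Delta(E)$ for the simplex over a finite set $E$, $H$ for the Shannon entropy and $|\cdot|$ for the Euclidean norm. For $V\in\R^S$ we put $\spn(V)=\max V-\min V$, $\av(V)=|S|^{-1}\sum_xV(x)$ and $V^\perp=V-\av(V)\1$. The letter $\sigma$ denotes a sign $\pm1$. Constants $C$, and those implied by $O(\cdot)$, never depend on the number of agents, the discount rate or the equilibrium.

\section{Finite-Population Games and the Common Value}\label{sec:game}

\subsection{Model, policies and notation}

Let $S$ and $A$ be finite, let $P(\cdot\mid x,a,m)\in\Delta(S)$ be a transition kernel, and let $r(x,a,m)$ be a reward, where $m\in\Delta(S)$. The temperature is $\delta\ge0$.

\begin{assumption}\label{ass:main}
The reward is Lipschitz in $m$, and
\[
\|P(\cdot\mid x,a,m)-P(\cdot\mid x,a,\hat m)\|_1\le K\|m-\hat m\|_1 .
\]
Moreover $P(y\mid x,a,m)\ge\nu(y)$ for a measure $\nu$ with mass $\varepsilon$ and with $\nu_0:=\min_y\nu(y)>0$.
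\end{assumption}

For $\pi\in\Pi:=\Delta(A)^S$ we set
\[
P^\pi_m(y\mid x)=\sum_a\pi(a\mid x)P(y\mid x,a,m),\qquad
r^\pi_m(x)=\sum_a\pi(a\mid x)r(x,a,m)+\delta H(\pi(\cdot\mid x)).
\]
Note that $r^\pi_m$ includes the entropy. The \emph{welfare} and the \emph{drift} are
\[
w(m,\pi)=\ip{m}{r^\pi_m},\qquad b(m,\pi)=mP^\pi_m-m .
\]
For $W\in\R^S$, let $\BR(x,m,W)$ be the set of $\alpha\in\Delta(A)$ that maximize
\[
\sum_a\alpha(a)\Bigl[r(x,a,m)+\sum_yP(y\mid x,a,m)W(y)\Bigr]+\delta H(\alpha).
\]
The terms in brackets are the \emph{action values}. The correspondence $\BR$ has a closed graph, and it is unchanged when a constant is added to the action values. A \emph{stationary mean-field equilibrium} with payoff $\rho^*$ is a triple $(m^*,\pi^*,V^*)$ with $\av(V^*)=0$ such that
\begin{equation}\label{eq:mfe}
b(m^*,\pi^*)=0,\qquad \rho^*\1+V^*=r^{\pi^*}_{m^*}+P^{\pi^*}_{m^*}V^*,\qquad \pi^*(\cdot\mid x)\in\BR(x,m^*,V^*)\ \ \forall x .
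\end{equation}
One exists by Kakutani's theorem. For $\delta>0$ these are the fixed points studied in \cite{ASAK}.

\subsection{The $N$-player game}

There are $N$ agents with empirical distribution $m$. A state $x$ is \emph{occupied} if $m(x)>0$. In each round a uniformly random set of $n$ agents moves, and we put $\theta_N=n/N$. Thus $n=N$ gives simultaneous moves, and $n=1$ gives one move at a time.

A mover in state $x$ does not know who else is moving. She chooses $\alpha\in\Delta(A)$, draws $a\sim\alpha$, earns $r(x,a,m)+\delta H(\alpha)$ and jumps according to $P(\cdot\mid x,a,m)$, independently of the others. Agents who do not move keep their states and earn nothing. The \emph{table} $\Gamma$ is then made public, where $\Gamma(x,y)$ counts the movers who went from $x$ to $y$, with $y=x$ allowed.

A \emph{symmetric public profile} has a measurable space $\Omega$ of public states. A public state $\omega$ determines the distribution $m$ and a policy $\pi\in\Pi$ that all movers use. The next public state $\omega'$ is drawn from a law that depends only on $(\omega,\Gamma)$. For example, $\omega$ may be $m$ alone, or the entire history of tables together with public random draws. Primes will always refer to the next round.

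Against such a profile, an agent's state $X$ and the public state form a controlled Markov chain. We write $\E$ for the expectation given the current states. We write $\E_{xy}$ when we also condition on a specified agent in state $x$ moving and landing in $y$. This conditional law does not depend on her action.

For a discount rate $\lambda>0$, round $t\ge0$ has weight $(1+\lambda\theta_N)^{-t-1}$. Let $h(x,\omega)$ be the expected discounted reward. The payoff per move is $G=\lambda h$, and for occupied $x$,
\begin{equation}\label{eq:eval}
\theta_NG(x,\omega)+h(x,\omega)=\theta_Nr^\pi_m(x)+\E\,h(X',\omega').
\end{equation}
By the one-shot deviation principle, following the profile is optimal from every such $(x,\omega)$ if and only if
\begin{equation}\label{eq:ic}
\pi(\cdot\mid x)\in\BR\bigl(x,m,(\E_{xy}h(y,\omega'))_{y\in S}\bigr)\quad\text{for all $\omega$ and all occupied $x$.}
\end{equation}

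\begin{definition}[Equilibrium]\label{def:eq}
For $\lambda>0$, an \emph{equilibrium} is a symmetric public profile that satisfies \eqref{eq:ic}. For $\lambda=0$, it is a symmetric public profile for which \eqref{eq:eval} and \eqref{eq:ic} hold with a constant $G$ and a bounded measurable $h$. The set of all values $G(x,\omega)$ of all equilibria is denoted by $\cE(N,n,\lambda)$.
\end{definition}

For $\lambda=0$ these are the average-reward optimality equations. They imply that the profile is a Nash equilibrium with average reward $G$ per move. Conversely, they hold for every Nash equilibrium for which the chain $(X,\omega)$ is finite and irreducible \cite[Chapter~8]{Put}. The bound on $h$ may depend on $N$ in any way. Equilibria with $\omega=m$ always exist. For $\lambda>0$ this is the fixed-point argument of \cite{Fink} applied to symmetric profiles, and the case $\lambda=0$ follows by irreducibility on letting $\lambda\downarrow0$.

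\subsection{Relative values and individual influence}

The \emph{common value} is $\bar h(\omega)=\sum_xm(x)h(x,\omega)$, and $\bar G$ is defined in the same way. Averaging \eqref{eq:eval} over the agents gives
\begin{equation}\label{eq:common}
\E\,\bar h(\omega')-\bar h(\omega)=\theta_N\bigl(\bar G(\omega)-w(m,\pi)\bigr).
\end{equation}
Let $R=\max r-\min r+\delta\log|A|$ and $B=R/\nu_0$.

\begin{lemma}[Relative values are bounded]\label{lem:meet}
Under any symmetric public profile, the first round $T$ in which two given agents share a state satisfies $\PP(T>t)\le(1-\theta_N\nu_0)^t$. Their expected rewards in round $t$ differ by at most $\theta_NR(1-\theta_N\nu_0)^t$. In an equilibrium, $|h(x,\omega)-h(y,\omega)|\le B$ for occupied $x$ and $y$.
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
Put $\mu_{xy}=\E\,\Gamma(x,y)=n\,m(x)P^\pi_m(y\mid x)$, and let $x$ be occupied.
\begin{enumerate}[label=(\alph*)]
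\item For a bounded function $\varphi$ of $(\Gamma,\omega')$, we have $\E_{xy}\varphi=\E[\varphi\,\Gamma(x,y)]/\mu_{xy}$ and
$|\E_{xy}\varphi-\E\varphi|^2\le\operatorname{Var}(\varphi)/\mu_{xy}$.
\item $\E m'=m+\theta_Nb(m,\pi)$ and $\E|m'-\E m'|^2\le C\theta_N/N$.
\item The laws of $m'$ under $\E$ and $\E_{xy}$ can be coupled so that the states of at most two agents differ.
\item For $\xi:S\times S\to[-1,1]$ and $|s|\le1$, we have $\E\,e^{s\ip{\xi}{\Gamma}}\le e^{s\ip{\xi}{\mu}+ns^2}$.
\end{enumerate}
\end{lemma}

The following function will keep our argument away from the boundary of the simplex. With $s_0=\nu_0/8$, let
\[
\Xi(m)=\sum_x\exp\bigl(s_0N(5s_0-m(x))\bigr).
\]

\begin{lemma}[Barrier]\label{lem:barrier}
We have $\E\,\Xi(m')\le e^{-s_0^2n}\bigl(\Xi(m)+|S|e^{-s_0^2N}\bigr)$. From any public state, the expectation of $\Xi$ after $\lceil2/\theta_N\rceil$ rounds is at most $|S|$.
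\end{lemma}

\subsection{Collective penalties as taxes}

A \emph{tax} is a function $\tau:S\times S\to[0,\infty)$. A mover in state $x$ expects to pay $\bar\tau(x)=\sum_yP^\pi_m(y\mid x)\tau(x,y)$. For $\theta\in(0,1]$ the \emph{cost} of the tax is
\begin{equation}\label{eq:cost}
c_\theta(m,\pi,\tau)=\max\Bigl\{\frac{\ip{m}{\bar\tau}}{\theta},\ \max_x\bar\tau(x)\Bigr\}.
\end{equation}
The next lemma explains this formula. A penalty $F$ borne by everyone acts on each mover like a tax, and \eqref{eq:cost} measures the expected penalty that is needed over $1/\theta$ rounds.

\begin{lemma}[Penalties and taxes]\label{lem:tax}
\begin{enumerate}[label=(\alph*)]
\item Suppose that all states are occupied, and let $F\ge0$ be a bounded function of $(\Gamma,\omega')$. Then $\tau(x,y)=\E_{xy}F$ satisfies $\theta_Nc_{\theta_N}(m,\pi,\tau)\le\E F$.
\item Let $\tau$ be a tax and let $\phi>\theta_Nc_{\theta_N}(m,\pi,\tau)$. There is a function $F$ of $\Gamma$, depending continuously on $\tau$, with $\E F=\phi$ and $0\le F\le\phi\,(2/\nu_0)^N$, such that $\E_{xy}F-\tau(x,y)$ does not depend on $y$ when $x$ is occupied.
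\end{enumerate}
\end{lemma}

\section{Stationary Flows and the Limiting Interval}\label{sec:flows}

\subsection{Stationary flows}

Let $\cV=\{V\in\R^S:\av(V)=0,\ \spn(V)\le B\}$ and $\cZ=\Delta(S)\times\Pi\times\cV$. A point $z=(m,\pi,U)\in\cZ$ lists a population, its policy, and the relative values expected for the next round. Put
\[
f(z)=\bigl(r^\pi_m+P^\pi_mU-U\bigr)^\perp .
\]
If a fraction $\theta$ of an infinite population moves, the next distribution is $m+\theta b$, and the current relative values are $U+\theta f$. The latter belong to $\cV$, since their span is at most $(1-\theta\varepsilon)B+\theta R\le B$.

A \emph{test function} is a smooth function $\Phi(m,V)$ on $\R^S\times\R^S$ that is convex in $V$. We set
\[
\cA_\theta\Phi(z)=\frac{\Phi(m+\theta b,U)-\Phi(m,U+\theta f)}{\theta},\qquad
\cA_0\Phi(z)=\ip{\nabla_m\Phi(m,U)}{b}-\ip{\nabla_V\Phi(m,U)}{f}.
\]
This expression is jointly continuous in $(\theta,z)\in[0,1]\times\cZ$.

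\begin{definition}[Stationary flow]
A \emph{stationary flow} is a probability measure $\gamma$ on $\cZ$ with $\int\cA_\theta\Phi\,d\gamma\le0$ for every test function $\Phi$. The stationary flows form a compact convex set $\cG_\theta$.
\end{definition}

For $\theta>0$, the following lemma identifies a stationary flow with the marginal law of a stationary random evolution in which expectations are correct.

\begin{lemma}[Markov representation]\label{lem:markov}
Let $\theta>0$ and $\gamma\in\cG_\theta$. There are random points $z=(m,\pi,U)$ and $z'=(m',\pi',U')$, both with law $\gamma$, such that $m'=m+\theta b(m,\pi)$ and $\E[U'+\theta f(z')\mid z]=U$.
\end{lemma}

\begin{lemma}[Balance relations]\label{lem:balance}
Let $\theta\in[0,1]$ and $\gamma\in\cG_\theta$, and put $Y=r^\pi_m+P^\pi_mU$. Then
\[
\E_\gamma b=0,\qquad \E_\gamma[Y-U]=(\E_\gamma w)\1,\qquad \E_\gamma\av(Y)=\E_\gamma w .
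\]
For every convex $\psi:\R^S\to\R$,
\[
\E_\gamma\psi(m)\le\E_\gamma\psi(mP^\pi_m),\qquad \E_\gamma\psi(U)\le\E_\gamma\psi(Y^\perp).
\]
In particular, $m\ge\nu$ almost surely.
\end{lemma}

\subsection{Enforcement costs}

We say that $\tau$ \emph{enforces $z$ with sign $\sigma$} if
\[
\pi(\cdot\mid x)\in\BR\bigl(x,m,U-\sigma\tau(x,\cdot)\bigr)\quad\text{for all }x .
\]
For $\sigma=-1$ the tax acts as a subsidy. For $\theta>0$, let $c^\sigma_\theta(z)\in[0,\infty]$ be the infimum of $c_\theta(m,\pi,\tau)$ over such $\tau$. Let $c_0(z)=c_0^\sigma(z)$ be $0$ if $\tau=0$ enforces $z$, and $\infty$ otherwise. We have $c_\theta(m,\pi,\tau)\ge\nu_0\max\tau$, and $\BR$ has a closed graph. Hence finite infima are attained, and all these functions are lower semicontinuous.

The endpoints of the limiting interval are
\begin{equation}\label{eq:W}
W^+(\theta)=\max_{\gamma\in\cG_\theta}\int(w-c^+_\theta)\,d\gamma,\qquad
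W^-(\theta)=\min_{\gamma\in\cG_\theta}\int(w+c^-_\theta)\,d\gamma .
\end{equation}

\begin{definition}[Randomized mean-field equilibrium]
A flow $\gamma\in\cG_\theta$ is a \emph{randomized mean-field equilibrium} if $c_0=0$ almost surely. Its payoff is $\int w\,d\gamma$. These payoffs form a compact interval $I(\theta)$.
\end{definition}

This is a stationary analogue of the weak equilibria of \cite{Lacker}. The Dirac masses among them are exactly the solutions of \eqref{eq:mfe}. Therefore $\rho^*\in I(\theta)\subseteq[W^-(\theta),W^+(\theta)]$, and the two intervals coincide at $\theta=0$.

\begin{lemma}[Duality]\label{lem:dual}
For every lower semicontinuous $c:\cZ\to[0,\infty]$,
\[
\inf_\Phi\ \max_{z\in\cZ}\,\bigl(\sigma w-c-\cA_\theta\Phi\bigr)(z)\le\max_{\gamma\in\cG_\theta}\int(\sigma w-c)\,d\gamma ,
\]
where the infimum is over test functions that are strongly convex in $V$.
\end{lemma}

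\section{Bounds on Equilibrium Payoffs}\label{sec:outer}

From now on $n=n_N$ and $\lambda=\lambda_N\ge0$ depend on $N$, with
\[
\theta_N\to\theta\in[0,1],\qquad\lambda_N\to0 .
\]
The choice $\lambda_N=0$ is allowed. We write $\cE_N=\cE(N,n_N,\lambda_N)$.

\begin{theorem}[Limits of equilibrium payoffs]\label{thm:outer}
Let Assumption~\ref{ass:main} hold, and let $g$ be a limit point of payoffs $g_N\in\cE_N$.
\begin{enumerate}[label=(\alph*)]
\item We have $W^-(\theta)\le g\le W^+(\theta)$.
\item If $\theta=0$, or if $\lambda_N>0$ and $\log(1/\lambda_N)=o(N)$, then $g\in I(\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a sign $\sigma$ and a test function $\Phi$ such that $\Phi-\beta|V|^2$ is convex in $V$ for some $\beta>0$. Constants may depend on $\Phi$. We examine a public state where a perturbation of $\sigma\bar h$ is almost maximal.

Take an equilibrium with $g_N$ among its payoffs. Set $h(x,\omega)=\bar h(\omega)$ for unoccupied $x$, and put $V=h(\cdot,\omega)^\perp$. By Lemma~\ref{lem:meet}, $V\in\cV$. Also
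\begin{equation}\label{eq:split}
h(x,\omega)=\bar h(\omega)+V(x)-\ip{m}{V}.
\end{equation}
The function
\[
J(\omega)=\sigma\bar h(\omega)+\Phi(m,V)-\Xi(m)
\]
is bounded for fixed $N$. Choose $\omega$ with $J(\omega)\ge\sup J-\theta_N/N$, and put $F=\sup J-J(\omega')\ge0$. By \eqref{eq:common},
\begin{equation}\label{eq:max}
\E F+\sigma\theta_N(\bar G-w)+\bigl[\E\Phi(m',V')-\Phi(m,V)\bigr]+\bigl[\Xi(m)-\E\,\Xi(m')\bigr]\le\frac{\theta_N}{N}.
\end{equation}

\smallskip\noindent\emph{Step 1 (the population is interior).}
The quantities $\bar G$, $w$ and $\Phi(m,V)$ are bounded uniformly in $N$. Hence \eqref{eq:max} and Lemma~\ref{lem:barrier} give $\Xi(m)\le C$. For large $N$ this forces $m(x)\ge\nu_0/2$ for all $x$, and so $\mu_{xy}\ge n\nu_0^2/2$.

\smallskip\noindent\emph{Step 2 (the relative values follow the limiting recursion).}
Put $U=\E V'\in\cV$, $D^2=\E|V'-U|^2$ and $z=(m,\pi,U)$. For an agent in state $x$,
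\[
\E\,h(X',\omega')=\E\,h(x,\omega')+\theta_N\sum_yP^\pi_m(y\mid x)\,\E_{xy}\bigl[V'(y)-V'(x)\bigr].
\]
By Lemma~\ref{lem:round}(a), $\E_{xy}V'=U+O(D/\sqrt n)$. We insert this into \eqref{eq:eval} and center the result. Since $G(\cdot,\omega)^\perp=\lambda_NV$ and $\theta_N/\sqrt n=\sqrt{\theta_N/N}$, we get
\begin{equation}\label{eq:Vrec}
V=U+\theta_Nf(z)+O\bigl(D\sqrt{\theta_N/N}+\theta_N\lambda_N\bigr).
\end{equation}
Strong convexity gives
\[
\Phi(m',V')\ge\Phi(m',U)+\ip{\nabla_V\Phi(m',U)}{V'-U}+\beta|V'-U|^2 .
\]
We expand in $m'$ around $\E m'$ and take expectations. By Lemma~\ref{lem:round}(b) and the Cauchy--Schwarz inequality,
\[
\E\Phi(m',V')\ge\Phi(m+\theta_Nb,U)+\beta D^2-CD\sqrt{\theta_N/N}-C\theta_N/N .
\]
Together with \eqref{eq:Vrec} and Young's inequality, this bounds the first bracket in \eqref{eq:max} from below by
\[
\theta_N\cA_{\theta_N}\Phi(z)+\tfrac12\beta D^2-C\theta_N(\lambda_N+1/N).
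\]
We apply Lemma~\ref{lem:barrier} to the second bracket and divide by $\theta_N\ge1/N$. The result is
\begin{equation}\label{eq:key}
\sigma\bar G(\omega)+\frac{\E F+\frac12\beta D^2+(1-e^{-s_0^2})\,\Xi(m)}{\theta_N}
\le\sigma w(m,\pi)-\cA_{\theta_N}\Phi(z)+C\Bigl(\lambda_N+\frac1N\Bigr).
\end{equation}
In particular, $\E F$, $D^2$ and $\Xi(m)$ are all $O(\theta_N)$.

\smallskip\noindent\emph{Step 3 (the incentives are those of a tax).}
By \eqref{eq:split} and the definition of $F$,
\[
h(y,\omega')=\sigma\sup J-\sigma F+\sigma\Xi(m')+V'(y)-\bigl[\sigma\Phi(m',V')+\ip{m'}{V'}\bigr].
\]
Both $V'(y)$ and the bracket have variance $O(\theta_N)$. By Lemma~\ref{lem:round}(a), their means under $\E_{xy}$ and under $\E$ differ by $O(N^{-1/2})$. By Lemmas~\ref{lem:round}(c) and~\ref{lem:barrier},
\[
\E_{xy}\Xi(m')\le e^{2s_0}\,\E\,\Xi(m')\le C\bigl(\theta_Ne^{-s_0^2n}+e^{-s_0^2N}\bigr)\le C/N .
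\]
Put $\tau(x,y)=\E_{xy}F$. Condition \eqref{eq:ic} becomes
\begin{equation}\label{eq:approxIC}
\pi(\cdot\mid x)\in\BR\bigl(x,m,\ U-\sigma\tau(x,\cdot)+O(N^{-1/2})\bigr)\quad\text{for all }x .
\end{equation}
Lemma~\ref{lem:tax}(a) gives $c_{\theta_N}(m,\pi,\tau)\le\E F/\theta_N$. Since $\ip{m}{\bar\tau}\ge\frac12\nu_0^2\max\tau$, it also gives $\tau=O(\theta_N)$.

\smallskip\noindent\emph{Step 4 (other public states).}
Start from any public state $\omega_0$ and run $k=\lceil2/\theta_N\rceil$ rounds. By \eqref{eq:common} and Lemma~\ref{lem:barrier},
\[
\sigma\bar h(\omega_0)\le\sigma\E\,\bar h(\omega_k)+C\le\sup J+C\le\sigma\bar h(\omega)+C .
\]
Multiplying by $\lambda_N$ and using Lemma~\ref{lem:meet}, we obtain $\sigma g_N\le\sigma\bar G(\omega)+C\lambda_N$. For $\lambda_N=0$ this is trivial.

\smallskip\noindent\emph{Step 5 (passage to the limit).}
Pass to a subsequence along which $g_N\to g$ and $(z,\tau)$ converges to some $(z_\infty,\tau_\infty)$. By \eqref{eq:approxIC}, $\tau_\infty$ enforces $z_\infty$ with sign $\sigma$. If $\theta=0$, then $\tau_\infty=0$. In every case, \eqref{eq:key} yields
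\begin{equation}\label{eq:limit}
\sigma g\le\bigl(\sigma w-c^\sigma_\theta-\cA_\theta\Phi\bigr)(z_\infty).
\end{equation}
Lemma~\ref{lem:dual} now gives $\sigma g\le\sigma W^\sigma(\theta)$. This proves (a), and also (b) for $\theta=0$.

Finally, let $\theta>0$ and $\log(1/\lambda_N)=o(N)$. Then $F\le C/\lambda_N+\Xi(m')$ and $\Gamma(x,y)\le C\mu_{xy}$. For fixed $\eta\in(0,1)$, Lemma~\ref{lem:round}(d) bounds $\PP(|\Gamma(x,y)-\mu_{xy}|>\eta\mu_{xy})$ by $2e^{-\eta^2n/C}$. Therefore
\[
|\tau(x,y)-\E F|\le\E\Bigl[F\,\Bigl|\frac{\Gamma(x,y)}{\mu_{xy}}-1\Bigr|\Bigr]
\le C\eta+\frac{C}{\lambda_N}e^{-\eta^2n/C}+\frac CN .
\]
So $\tau_\infty$ is constant, and $c_0(z_\infty)=0$. Thus \eqref{eq:limit} holds with $c_0$ in place of $c^\sigma_\theta$. Lemma~\ref{lem:dual}, applied for both signs, gives $g\in I(\theta)$.
\end{proof}

\section{Construction of Equilibria}\label{sec:inner}

To attain the bounds, the finite population must be able to follow a prescribed flow, and small errors in incentives must be correctable.

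\begin{assumption}[Stability and identifiability]\label{ass:rank}
We have $K<\varepsilon$. For every $(x,m)$, the vectors $P(\cdot\mid x,a,m)$, $a\in A$, are linearly independent.
\end{assumption}

The first condition follows from the condition $K_1<\varepsilon$ of \cite{ASAK}. The second is the usual full-rank condition for imperfect monitoring. It makes the Moore--Penrose inverse $P^\dagger_{x,m}$ of the matrix $(P(y\mid x,a,m))_{a,y}$ a right inverse, which is bounded uniformly in $(x,m)$ by compactness.

\begin{theorem}[The exact limit]\label{thm:exact}
Let Assumptions~\ref{ass:main} and~\ref{ass:rank} hold, let $\theta>0$, and let $\lambda_N(2/\nu_0)^N\to0$. Then
\[
\cE_N\longrightarrow[W^-(\theta),W^+(\theta)]\quad\text{in the Hausdorff metric.}
\]
Every interior point of the interval is approached, from any initial distribution, by equilibria whose public state consists of $m$ and a finite memory of size independent of $N$.
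\end{theorem}

In this section constants may depend on $\theta$. We use a small parameter $\eta>0$ and put $\ell=\log(1/\eta)$. Constants do not depend on $\eta$ unless it appears as a subscript.

\subsection{Finite approximations of optimal flows}

\begin{lemma}\label{lem:finite}
Under the assumptions of Theorem~\ref{thm:exact}, for each sign $\sigma$ there is a finite irreducible Markov chain $j\to j'$ with the following properties. Each state $j$ carries a point $z_j=(m_j,\pi_j,U_j)\in\cZ$ and a tax $\tau_j\le C\ell$ that enforces $z_j$ with sign $\sigma$. With $V_j=U_j+\theta f(z_j)$,
\begin{equation}\label{eq:finite}
\E\bigl\|m_{j'}-m_j-\theta b(m_j,\pi_j)\bigr\|_1\le C\eta,\qquad|\E V_{j'}-U_j|\le C\eta\ell .
\end{equation}
With $w_j=w(m_j,\pi_j)$ and $c_j=c_\theta(m_j,\pi_j,\tau_j)$, the stationary mean $a^\sigma$ of $\sigma w_j-c_j$ is at least $\sigma W^\sigma(\theta)-C\eta\ell$.
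\end{lemma}

\begin{proof}
Let $\gamma$ be optimal in \eqref{eq:W}, and let $(z,z')$ be as in Lemma~\ref{lem:markov}. Partition $\cZ$ into finitely many Borel cells of diameter at most $\eta$, and discard the null cells. From cell $j$, with probability $1-\eta$ draw $j'$ from the law of the cell of $z'$ given that $z$ is in cell $j$. Otherwise draw $j'$ according to $\gamma$. This chain is irreducible, and its stationary law is given by $\gamma$.

In each cell choose a point where $\sigma w-c^\sigma_\theta$ is at least its mean over the cell. We modify this point if its cost is large. Any point whose policy has all entries at least $\eta/|A|$ can be enforced by a tax of size $O(\ell)$. Indeed, $P^\dagger_{x,m}$ lets us make the action values equal to $\delta\log\pi(a\mid x)$, and adding a constant makes the tax nonnegative. If the cost at the chosen point exceeds the resulting bound $C\ell$, we mix its policy with the uniform policy, giving the latter weight $\eta$. This lowers the cost.

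Call the resulting point $z_j$, and let $\tau_j$ be a cheapest tax that enforces it. Then $\tau_j\le c_j/\nu_0\le C\ell$, and $z_j$ is within $O(\eta)$ of every point of its cell. Over such distances $b$ varies by $O(\eta)$, while $w$ and $f$ vary by $O(\eta\ell)$ because of the entropy. The claims now follow from Lemma~\ref{lem:markov}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The sets $\cE_N$ are nonempty and uniformly bounded. By Theorem~\ref{thm:outer}, it suffices to approach each $g$ with $W^-(\theta)<g<W^+(\theta)$. We first take $\eta$ small, and then take $N$ large depending on $\eta$. In particular, $|\theta_N-\theta|$, $\lambda_N$ and $N^{-1/2}$ are at most $\eta$.

\smallskip\noindent\emph{Step 1 (the profile).}
The public state is $\omega=(m,\sigma,j)$, where $\sigma$ is the \emph{phase} and $j$ is a state of the chain of Lemma~\ref{lem:finite} for that sign. Movers use $\pi_j$. After the round, $j'$ is drawn independently of the table. The next public state is either
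\[
\tilde\omega=(m',\sigma,j')\qquad\text{or}\qquad\hat\omega=(m',-\sigma,j_0),
\]
where $j_0$ is a fixed state of the other chain. The second case is a \emph{switch}. Its probability given $(\Gamma,j')$ will be at most $\eta$, and Steps~1 and~2 use nothing else about it.

Let $d=d(\omega)=\|m-m_j\|_1$. By minorization, $m\mapsto mP^\pi_m$ is $(1-\varepsilon+K)$-Lipschitz in $\|\cdot\|_1$. Lemma~\ref{lem:round}(b) and \eqref{eq:finite} therefore give
\begin{equation}\label{eq:track}
\E\,d(\tilde\omega)\le\bigl(1-\theta_N(\varepsilon-K)\bigr)d+C\eta .
\end{equation}
The same bound, with a larger $C$, holds for $\E\,d(\omega')$.

\smallskip\noindent\emph{Step 2 (relative values).}
For an agent who starts in an occupied state $x$, define
\[
v(x,\omega)=\theta_N\sum_{t\ge0}(1+\lambda_N\theta_N)^{-t-1}\,\E\bigl[r^{\pi_t}_{m_t}(X_t)-w(m_t,\pi_t)\bigr].
\]
Welfare is the average of the agents' rewards. Hence, by Lemma~\ref{lem:meet}, the series converges uniformly, $|v|\le B$ and $\sum_xm(x)v(x,\omega)=0$. It follows that $v$ is continuous in the switching probabilities. It satisfies
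\begin{equation}\label{eq:vrec}
(1+\lambda_N\theta_N)\,v(x,\omega)=\theta_N\bigl(r^{\pi_j}_m(x)-w(m,\pi_j)\bigr)+\E\,v(X',\omega').
\end{equation}
Put $e(x,\omega)=v(x,\omega)-V_j(x)$. We compare \eqref{eq:vrec} with the definition of $V_j$, using \eqref{eq:finite} and the independence of $j'$ and $X'$. This gives
\[
e(x,\omega)=\E\,e(X',\omega')+(\text{a function of }\omega)+O(\eta\ell+d).
\]
Follow two agents until their meeting time $T$, when their values of $e$ agree. We obtain
\[
|e(x,\omega)-e(y,\omega)|\le C\sum_{t\ge0}\E\bigl[(\eta\ell+d(\omega_t))\1_{\{T>t\}}\bigr].
\]
By \eqref{eq:track} and Lemma~\ref{lem:meet},
\[
\E\bigl[d(\omega_t)\1_{\{T>t\}}\bigr]\le\bigl(1-\theta_N(\varepsilon-K)\bigr)^td+\min\bigl\{C\eta,\ 2(1-\theta_N\nu_0)^t\bigr\}.
\]
The sum over $t$ is thus $O(\eta\ell+d)$. Since $v$ has mean zero under $m$, we conclude that
\begin{equation}\label{eq:vest}
v(x,\omega)=V_j(x)-\ip{m}{V_j}+O(\eta\ell+d)\quad\text{for occupied }x .
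\end{equation}

\smallskip\noindent\emph{Step 3 (the common value).}
Let $C_1$ be a constant, fixed in Step~4, that depends only on the model and on $\theta$. Put $\chi(\omega)=C_1\ell(\eta+d)$. Let $\mathcal T$ be the compact convex set of families of taxes $(\tau_\omega)_{\omega\in\Omega}$ with
\[
\tau_j\le\tau_\omega\le\tau_j+2\chi(\omega).
\]
Since $\tau_j\le C\ell$, there is a constant $C_2$ such that, throughout $\mathcal T$,
\begin{equation}\label{eq:boxcost}
c_{\theta_N}(m,\pi_j,\tau_\omega)\le c_j+C_2\ell(\eta+d).
\end{equation}

We now prescribe the common value. Let $u^\sigma$ be the solution with stationary mean zero of the Poisson equation
\[
\E\,u^\sigma(j')-u^\sigma(j)=\theta_N\bigl(a^\sigma-\sigma w_j+c_j\bigr).
\]
For constants $M$ and $\Lambda$, put $u(\omega)=u^\sigma(j)-Md(\omega)$ and
\[
\bar h(\omega)=\frac{g}{\lambda_N}+\sigma\bigl(\Lambda+u(\omega)\bigr),\qquad
\bar G(\omega)=g+\lambda_N\sigma\bigl(\Lambda+u(\omega)\bigr).
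\]
The term $g/\lambda_N$ is omitted if $\lambda_N=0$. We will take $\Lambda=C_\eta(2/\nu_0)^N$, so that $\bar G\to g$ uniformly. Define the \emph{budget}
\[
\phi(\omega)=\sigma\theta_N\bigl(w(m,\pi_j)-\bar G(\omega)\bigr)+\E\,u(\tilde\omega)-u(\omega).
\]
By the Poisson equation and \eqref{eq:track}, for large $N$,
\[
\frac{\phi(\omega)}{\theta_N}\ge c_j+\sigma\bigl(W^\sigma(\theta)-g\bigr)-C(\eta\ell+d)+M\bigl((\varepsilon-K)d-C\eta\bigr).
\]
Choose $M=(C+C_2\ell)/(\varepsilon-K)$. The right-hand side then exceeds that of \eqref{eq:boxcost} by at least $\sigma(W^\sigma(\theta)-g)-O(\eta\ell)$. This is positive for both signs when $\eta$ is small.

Given a family in $\mathcal T$, Lemma~\ref{lem:tax}(b) now provides penalties $F_\omega(\Gamma)$ with mean $\phi(\omega)$. We let a switch occur with probability
\[
\frac{F_\omega(\Gamma)}{\sigma\bigl(\bar h(\tilde\omega)-\bar h(\hat\omega)\bigr)}=\frac{F_\omega(\Gamma)}{2\Lambda+u(\tilde\omega)+u(\hat\omega)} .
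\]
Once $|\bar G-g|\le1$, the functions $u$ and $\phi$ have bounds that depend only on $\eta$. So a large enough $C_\eta$ makes this probability at most $\eta$. By construction,
\begin{equation}\label{eq:switch}
\E\bigl[\bar h(\omega')\mid\Gamma,j'\bigr]=\bar h(\tilde\omega)-\sigma F_\omega(\Gamma).
\end{equation}
The definition of $\phi$ then shows that $\bar h$ satisfies \eqref{eq:common} exactly. Adding \eqref{eq:vrec}, we see that $h=\bar h+v$ solves \eqref{eq:eval} with $G=\bar G+\lambda_Nv$. This equals $\lambda_Nh$ if $\lambda_N>0$, and it equals $g$ if $\lambda_N=0$. In both cases $G\to g$ uniformly.

\smallskip\noindent\emph{Step 4 (exact incentives).}
For occupied $x$, define
\[
\zeta(x,y)=\E_{xy}\bigl[\bar h(\tilde\omega)+v(y,\omega')\bigr]-\E\bigl[\bar h(\tilde\omega)-\ip{m'}{V_{j'}}\bigr]-U_j(y).
\]
By \eqref{eq:switch} and Lemma~\ref{lem:tax}(b), up to a term that does not depend on $y$,
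\begin{equation}\label{eq:cont}
\E_{xy}h(y,\omega')=U_j(y)-\sigma\tau_\omega(x,y)+\zeta(x,y).
\end{equation}
By Lemma~\ref{lem:round}(c), the two expectations of $\bar h(\tilde\omega)$ differ by at most $4M/N\le\eta$. Replacing $v(y,\omega')$ by $v(y,\tilde\omega)$ costs $O(\eta)$. Then \eqref{eq:vest}, \eqref{eq:finite}, \eqref{eq:track} and Lemma~\ref{lem:round}(c) give $|\zeta|\le C(\eta\ell+d)$, with $C$ independent of $C_1$.

Let $q_j(x,\cdot)$ be the action values for $(x,m_j,U_j-\sigma\tau_j(x,\cdot))$. The policy $\pi_j(\cdot\mid x)$ is optimal for them. Let $q(x,\cdot)$ be the action values for $(x,m,U_j-\sigma\tau_j(x,\cdot)+\zeta(x,\cdot))$. Then $|q-q_j|\le C\ell(\eta+d)$. We fix $C_1$ so that $|P^\dagger_{x,m}(q-q_j)(x,\cdot)|\le\chi(\omega)$, and define
\[
\tau^{\mathrm{new}}_\omega(x,\cdot)=\tau_j(x,\cdot)+\chi(\omega)\1+\sigma P^\dagger_{x,m}(q-q_j)(x,\cdot).
\]
For unoccupied $x$ we put $\tau^{\mathrm{new}}_\omega(x,\cdot)=\tau_j(x,\cdot)$.

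This is a continuous map of the finite-dimensional set $\mathcal T$ into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, \eqref{eq:cont} shows that the true action values equal $q_j(x,\cdot)$ up to a constant. Hence \eqref{eq:ic} holds, and the profile is an equilibrium. \qed

\begin{remark}[The role of timing]
In Lemma~\ref{lem:tax}(b), a single penalty of bounded mean gives an incentive of order one to all $n$ movers. Its cost per round does not grow with $n$, but it must be paid in every round, and an agent waits $1/\theta_N$ rounds between moves. This is why simultaneous moves help cooperation. The penalty falls on exponentially unlikely tables, and Theorem~\ref{thm:outer}(b) shows that exponential patience is necessary for payoffs outside $I(\theta)$.
\end{remark}

\section{When the Mean-Field Payoff Is the Limit}\label{sec:appl}

\subsection{Contractive games}

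Assumption~4.3 of \cite{ASAK} requires
\begin{equation}\label{eq:lip}
\begin{aligned}
\|P(\cdot\mid x,a,m)-P(\cdot\mid\hat x,\hat a,\hat m)\|_1&\le K_1\bigl(\1_{\{x\ne\hat x\}}+2\cdot\1_{\{a\ne\hat a\}}+\|m-\hat m\|_1\bigr),\\
|r(x,a,m)-r(\hat x,\hat a,\hat m)|&\le L_1\bigl(\1_{\{x\ne\hat x\}}+\1_{\{a\ne\hat a\}}+\|m-\hat m\|_1\bigr).
\end{aligned}
\end{equation}
For $K_1<\varepsilon$, put
\[
C_0=L_1\Bigl(1+\frac{K_1}{\varepsilon}\Bigr),\quad
\kappa=\min\{K_1,1-\varepsilon\},\quad
\delta^\star=\frac{K_1C_0}{\varepsilon(\varepsilon-K_1)},\quad
\delta_1=\frac{\kappa(\varepsilon+\kappa)C_0}{\varepsilon(\varepsilon-K_1)}\le\delta^\star .
\]
The mean-field operator is a contraction when $\delta>\delta^\star$ \cite[Theorem~4.14]{ASAK}. The next proof adapts that estimate to taxed flows.

\begin{theorem}[Collapse of the interval]\label{thm:point}
Let Assumption~\ref{ass:main} and \eqref{eq:lip} hold with $K_1<\varepsilon$ and $\delta>\delta_1$. Then $I(\theta)=\{\rho^*\}$ for every $\theta$. If moreover
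\begin{equation}\label{eq:either}
\kappa\theta\le\nu_0^2\Bigl(1-\frac{\delta_1}{\delta}\Bigr)\qquad\text{or}\qquad
\delta\ge\delta_1\Bigl(1+\frac{\kappa(\kappa+\nu_0)}{2\nu_0^2}\Bigr),
\end{equation}
then $W^-(\theta)=W^+(\theta)=\rho^*$. In that case all payoffs in $\cE_N$ converge to $\rho^*$, for every sequence $\lambda_N\to0$.
\end{theorem}

\begin{proof}
Fix a solution of \eqref{eq:mfe}, a sign $\sigma$, and a flow $\gamma\in\cG_\theta$ for which $c=c^\sigma_\theta$ is integrable. We write $\E$ for $\E_\gamma$ and put
\[
d=\|m-m^*\|_1,\qquad D=\spn(U-V^*),\qquad Y=r^\pi_m+P^\pi_mU .
\]

\smallskip\noindent\emph{Step 1 (taxes and regret).}
Let $\tau$ be a cheapest enforcing tax, with $\tau=0$ if $\theta=0$. Since $m\ge\nu$, we have $\max\tau\le kc$ with $k=\min\{1/\nu_0,\theta/\nu_0^2\}$. Let $\pi^\circ(\cdot\mid x)\in\BR(x,m,U)$ and $Y^\circ=r^{\pi^\circ}_m+P^{\pi^\circ}_mU$. Call $e=Y^\circ-Y\ge0$ the regret.

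The kernels of two actions are within $\kappa$ in total variation. The optimality of $\pi$ under the tax therefore gives
\[
e(x)\le\sigma\sum_y(P^{\pi^\circ}_m-P^\pi_m)(y\mid x)\,\tau(x,y)\le\kappa\max_y\tau(x,y)\le\kappa kc .
\]
For $\sigma=-1$, the sum is also at most $\bar\tau(x)-\nu_0\max_y\tau(x,y)$. Combining the two bounds, we get
\begin{equation}\label{eq:regret}
\max e\le\min\Bigl\{\kappa k,\frac{\kappa}{\kappa+\nu_0}\Bigr\}\,c\qquad\text{if }\sigma=-1 .
\end{equation}

\smallskip\noindent\emph{Step 2 (distance to equilibrium).}
We have $\spn(V^*)\le2L_1/\varepsilon$ \cite[Lemma~4.10]{ASAK}. So the action values for $(x,m,V^*)$ and $(x,m^*,V^*)$ differ by at most $C_0d$. It follows that
\begin{equation}\label{eq:sandwich}
\min(U-V^*)-C_0d\le Y^\circ(x)-V^*(x)-\rho^*\le\max(U-V^*)+C_0d,
\end{equation}
and, by minorization, that $\spn(Y^\circ-V^*)\le(1-\varepsilon)D+2C_0d$. Lemma~\ref{lem:balance} with $\psi=\spn(\cdot-V^*)$ gives
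\[
\varepsilon\,\E D\le X:=2C_0\,\E d+\kappa k\,\E c .
\]
A change of action values with span $s$ moves the softmax policy by at most $s/(2\delta)$ in $\ell^1$ \cite[Lemma~3.12]{ASAK}. Hence
\[
\|mP^\pi_m-m^*\|_1\le(1-\varepsilon+K_1)d+\frac{\kappa}{2\delta}\bigl(2C_0d+\kappa D+\kappa kc\bigr).
\]
Lemma~\ref{lem:balance} with $\psi=\|\cdot-m^*\|_1$ now gives $2C_0\,\E d\le(\delta_1/\delta)X$. Equivalently,
\begin{equation}\label{eq:dist}
C_0\,\E d\le\frac{\delta_1\kappa k}{2(\delta-\delta_1)}\,\E c .
\end{equation}

\smallskip\noindent\emph{Step 3 (welfare).}
Apply Lemma~\ref{lem:balance} with $\psi=\max(\cdot-V^*)$ and with $\psi=-\min(\cdot-V^*)$. Since $\E\,\av(Y)=\E w$, the bounds \eqref{eq:sandwich} yield
\[
\rho^*-C_0\,\E d-\E\max e\le\E w\le\rho^*+C_0\,\E d .
\]
For a randomized mean-field equilibrium we have $c=0$, so $\E w=\rho^*$. In general, \eqref{eq:regret} and \eqref{eq:dist} give $\sigma(\E w-\rho^*)\le\E c$ as soon as
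\[
\frac{\delta_1\kappa k}{2(\delta-\delta_1)}+\min\Bigl\{\kappa k,\frac{\kappa}{\kappa+\nu_0}\Bigr\}\le1 .
\]
The first condition in \eqref{eq:either} implies this because $k\le\theta/\nu_0^2$. The second implies it because $k\le1/\nu_0$. The last claim follows from Theorem~\ref{thm:outer}(a).
\end{proof}

\subsection{Monotone games}

The uniqueness argument of Lasry and Lions \cite{LL} extends to randomized equilibria.

\begin{proposition}\label{prop:mono}
Let Assumption~\ref{ass:main} hold with $\delta>0$ and with $P$ independent of $m$. Suppose that $r=r_0(x,a)+r_1(x,m)$, where $\ip{m-\hat m}{r_1(\cdot,m)-r_1(\cdot,\hat m)}\le0$ for all $m,\hat m$. Then $I(\theta)=\{\rho^*\}$ for every $\theta$. Hence all payoffs in $\cE_N$ converge to $\rho^*$ under either hypothesis of Theorem~\ref{thm:outer}(b).
\end{proposition}

\begin{proof}
Let $\gamma$ be a randomized mean-field equilibrium. Put $\varrho=r_1(\cdot,m)-r_1(\cdot,m^*)$, and let $\mathrm{KL}(x)$ be the relative entropy of $\pi(\cdot\mid x)$ with respect to $\pi^*(\cdot\mid x)$. Since $\pi^*$ is a softmax policy,
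\[
r^\pi_m+P^\pi V^*-V^*=\rho^*\1+\varrho-\delta\,\mathrm{KL}.
\]
We average against $m$ and use $\E_\gamma b=0$. This gives $\E_\gamma w=\rho^*+\E_\gamma\ip{m}{\varrho-\delta\,\mathrm{KL}}$.

The optimality of $\pi$ gives $r^\pi_m+P^\pi U\ge r^{\pi^*}_{m^*}+\varrho+P^{\pi^*}U$. We average against $m^*$ and use Lemma~\ref{lem:balance}. This gives $\E_\gamma w\ge\rho^*+\E_\gamma\ip{m^*}{\varrho}$.

Therefore $\delta\,\E_\gamma\ip{m}{\mathrm{KL}}\le\E_\gamma\ip{m-m^*}{\varrho}\le0$. Since $m\ge\nu$, we get $\pi=\pi^*$ almost surely. Lemma~\ref{lem:balance} then gives $\E_\gamma\|m-m^*\|_1\le(1-\varepsilon)\E_\gamma\|m-m^*\|_1$, so $m=m^*$ and $w=\rho^*$ almost surely.
\end{proof}

\subsection{Two examples}\label{sec:examples}

\paragraph{The routing game.}
The example in \cite[Section~6]{ASAK} has $K_1=0.2$, $L_1=1$, $\delta=2$ and $\nu=(0.53,0.15)$. Here $\delta_1<0.698$, and the second threshold in \eqref{eq:either} is less than $1.79$. So all symmetric public equilibrium payoffs converge to the mean-field value, reported there as $1.7076$. This holds for every timing of moves and every sequence $\lambda_N\to0$.

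\paragraph{A contractive game with a larger limit.}
Let $S=A=\{0,1\}$, and let
\[
P(0\mid x,a,m)=\xi+\kappa\1_{\{a=0\}},\qquad r(x,a,m)=2L_1\,m(1),
\]
with $\xi,\kappa\in(0,1/2)$. Assumptions~\ref{ass:main} and~\ref{ass:rank} hold, and so does \eqref{eq:lip}, with $K_1=\kappa$ and $\varepsilon=1-\kappa$. For every $\delta>0$ the only mean-field equilibrium uses the uniform policy, and Proposition~\ref{prop:mono} applies.

Consider the policy that plays $0$ with probability $p<1/2$ in both states. Together with $m(1)=1-\xi-\kappa p$ and $U=0$, it defines a Dirac flow. It is enforced by $\tau(x,0)=(\delta/\kappa)\log\frac{1-p}{p}$ and $\tau(x,1)=0$. Hence
\[
W^+(\theta)-\rho^*\ge L_1\kappa(1-2p)-\delta\bigl(\log2-H(p,1-p)\bigr)-\frac{\delta}{\theta}\Bigl(\frac{\xi}{\kappa}+p\Bigr)\log\frac{1-p}{p}.
\]
For any $\theta>0$, this is positive when $L_1$ is large. By Theorem~\ref{thm:exact}, the hypothesis $\theta=0$ in Theorem~\ref{thm:outer}(b) cannot be replaced by any positive bound on $\theta$ that is independent of the game.

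Now take $\theta=1$, $L_1=100$, $\kappa=10^{-2}$, $\xi=10^{-5}$, $p=10^{-3}$ and $\delta=1.2$. Then $\delta^\star<1.05$, so the contraction and learning theorems of \cite{ASAK} apply. Nevertheless
\[
W^+(1)-\rho^*\ge0.998-0.823-0.017>0.15 .
\]
For all large $N$, the simultaneous-move game has an exact average-reward equilibrium with payoff $\rho^*+0.15$.

\section{Conclusion}\label{sec:concl}

Under a full-support minorization condition, all agents in a symmetric public equilibrium have the same continuation value up to a bounded term. Any further incentive must come from a collective penalty or reward, and its price is given by \eqref{eq:cost}. This bounds the limiting payoffs at every temperature. If a vanishing fraction of agents moves in each round, only payoffs of randomized mean-field equilibria remain. If a positive fraction moves, the bounds are exact under the average-reward criterion, given stability and identifiability.

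The results concern payoffs, and we have not shown that equilibrium policies converge. They do not cover asymmetric equilibria or equilibria that use private histories. We have also not shown that the bounds are attained when Assumption~\ref{ass:rank} fails, or when $\theta=0$ and $I(0)$ has more than one point.

\appendix

\section{Proofs for Section~\ref{sec:game}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:meet}}

The first agent moves with probability $\theta_N$. Given the set of movers and the next state of the second agent, she lands in that state with probability at least $\nu_0$. This proves the bound on $T$.

For both agents, the pair (own state, public state) is a Markov chain with the same kernel in their joint filtration, and the two pairs agree at time $T$. So, for a bounded function $\varphi$ of this pair, their expectations in round $t$ differ by at most $(\sup\varphi-\inf\varphi)\PP(T>t)$. This gives the bound on rewards.

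Finally, iterate \eqref{eq:eval} for both agents and subtract. The remainder tends to zero by the same estimate, because $h$ is bounded. The rewards contribute at most $\sum_t\theta_NR(1-\theta_N\nu_0)^t=B$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

The count $\Gamma(x,y)$ is a sum of $Nm(x)$ indicators, one for each agent in state $x$. These agents play symmetric roles, which gives the formula in (a). Two given agents both move with probability at most $\theta_N^2$. So the indicators are nonpositively correlated, and $\operatorname{Var}\Gamma(x,y)\le\mu_{xy}\le n$. The Cauchy--Schwarz inequality completes (a).

Part (b) follows from the same variance bound and from
\[
N\bigl(m'(x)-m(x)\bigr)=\sum_y\bigl(\Gamma(y,x)-\Gamma(x,y)\bigr).
\]

For (c), sample an unconditioned round. If the specified agent is not a mover, let her replace a uniformly chosen mover. Then set her destination to $y$.

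For (d), let $a_i$ be the mean of $e^{s\xi}$ over the transition of agent $i$, given that she moves. The left-hand side is the average of $\prod_{i\in I}a_i$ over all sets $I$ of size $n$. By Maclaurin's inequality it is at most $(N^{-1}\sum_ia_i)^n$. It remains to use $e^u\le1+u+u^2$ for $|u|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

Let $\Xi_x$ be the term of $\Xi$ with index $x$. We have $b(x)\ge8s_0-m(x)$. Lemma~\ref{lem:round}(d), applied to the net inflow into $x$ with $s=-s_0$, gives
\[
\E\,\Xi_x(m')\le\Xi_x(m)\,e^{-s_0n(7s_0-m(x))}=\Xi_x(m)^{1-\theta_N}e^{-2s_0^2n}.
\]
Since $u^{1-\theta_N}\le e^{s_0^2n}\max\{u,e^{-s_0^2N}\}$ for $u>0$, the first claim follows.

Put $a_t=\log\E\,\Xi_x(m_t)+2s_0^2N$. Jensen's inequality gives $a_{t+1}\le(1-\theta_N)a_t$, and $a_0\le7s_0^2N$. For $t\ge2/\theta_N$ we get $a_t\le7e^{-2}s_0^2N$, so $\E\,\Xi_x(m_t)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:tax}}

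(a) By Lemma~\ref{lem:round}(a), $n\,m(x)\bar\tau(x)=\E[F\sum_y\Gamma(x,y)]$. The entries of $\Gamma$ sum to $n$, and row $x$ sums to at most $Nm(x)$. Hence $\ip{m}{\bar\tau}=\E F$ and $\theta_N\bar\tau(x)\le\E F$.

(b) Put
\[
\alpha=\frac{\phi-\ip{m}{\bar\tau}}{\phi/\theta_N-\ip{m}{\bar\tau}}\in(0,1],\qquad
\tilde\tau(x,y)=\tau(x,y)+\alpha\Bigl(\frac{\phi}{\theta_N}-\bar\tau(x)\Bigr).
\]
The array $k(x,y)=\mu_{xy}\tilde\tau(x,y)/\phi$ is nonnegative, its entries sum to $n$, and row $x$ sums to at most $Nm(x)$. These are network-flow constraints with integer data, so they define a polytope with integer vertices. Each integer point is a table of probability at least $\nu_0^n/\binom Nn\ge(\nu_0/2)^N$.

Fix a triangulation of the polytope on its vertices. The barycentric coordinates of $k$ define a law $Q$ on tables that has mean $k$ and is continuous in $k$. Let $F$ be $\phi$ times the density of $Q$ with respect to the law of $\Gamma$. Then $\E F=\phi$, the upper bound on $F$ holds, and $\E_{xy}F=\phi\,k(x,y)/\mu_{xy}=\tilde\tau(x,y)$. \qed

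\section{Proofs for Section~\ref{sec:flows}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:markov}}

We use Strassen's theorem \cite{Str} in the following form \cite[Chapter~XI]{Mey}. Let $\mathcal K$ be a convex cone of continuous functions on a compact metric space that contains the constants and is closed under maxima. Suppose that two probability measures satisfy $\mu(\varphi)\le\mu'(\varphi)$ for all $\varphi\in\mathcal K$. Then $\mu'=\mu Q$ for a Markov kernel $Q$ with $Q\varphi\ge\varphi$ for all $\varphi\in\mathcal K$.

Take for $\mathcal K$ the continuous functions on $\Delta(S)\times\cV$ that are convex in $V$. Test functions are uniformly dense in $\mathcal K$: use a smooth partition of unity in $m$ and smooth convex approximations in $V$. Let $\mu$ and $\mu'$ be the laws of $(m+\theta b,U)$ and $(m,U+\theta f)$ under $\gamma$. The hypothesis holds by the definition of $\cG_\theta$.

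The cone contains all continuous functions of $m$ and all linear functions of $V$. So $Q$ preserves the first coordinate and the mean of the second. Draw $z\sim\gamma$ and apply $Q$ to $(m+\theta b,U)$. Then draw $z'$ from $\gamma$, conditioned on $(m',U'+\theta f(z'))$ being equal to the result. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

The test functions $\pm m(x)$ and $\pm V(x)$ give $\E_\gamma b=0$ and $\E_\gamma f=0$. For $\Phi=\pm\ip{m}{V}$ we have $\cA_\theta\Phi=\pm(\av(Y)-w)$. Since $f=Y-U-\av(Y)\1$, the three identities follow.

Let $\psi$ be smooth and convex. Difference quotients of a convex function are monotone. Hence $\Phi=-\psi(m)$ satisfies $\cA_\theta\Phi\ge\psi(m)-\psi(m+b)$, and $\Phi=\psi(V)$ satisfies $\cA_\theta\Phi\ge\psi(U)-\psi(U+f)$. As $m+b=mP^\pi_m$ and $U+f=Y^\perp$, this proves the two inequalities. They extend to all convex $\psi$ by mollification. The last claim follows with $\psi(m)=\sum_x(\nu(x)-m(x))^+$. \qed

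\subsection{Proof of Lemma~\ref{lem:dual}}

Adding $\beta|V|^2$ to $\Phi$ changes $\cA_\theta\Phi$ by $O(\beta)$. So we may take the infimum over all test functions, which form a convex cone. Let $c_k$ be continuous functions that increase to $c$. By the minimax theorem \cite{Fan}, applied on the compact convex set of probability measures on $\cZ$,
\[
\inf_\Phi\max_z\,(\sigma w-c_k-\cA_\theta\Phi)
=\max_\gamma\inf_\Phi\int(\sigma w-c_k-\cA_\theta\Phi)\,d\gamma
=\max_{\gamma\in\cG_\theta}\int(\sigma w-c_k)\,d\gamma .
\]
The left-hand side dominates the infimum in the lemma. By monotone convergence and the compactness of $\cG_\theta$, the right-hand side decreases to $\max_{\gamma\in\cG_\theta}\int(\sigma w-c)\,d\gamma$. \qed

\end{document}
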